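# The Cost of Noisy Sums and the Value of Sample Reuse in Differentially Private Stochastic PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for private Principal Component Analysis (PCA) see their data only through clipped sums perturbed by Gaussian noise. We determine what this design costs when few eigenvalues compete with the largest one. The input is $n$ independent $d\times d$ matrices with common mean $\Sigma$ and sub-Gaussian noise of known level $\sigma$, and the goal is to estimate the top eigenvector to a constant angle. We assume that $\Sigma$ has an eigengap of at least $1/\kappa$ at a known location, and at most $d/\kappa^2$ eigenvalues near the top.

Consider the low-noise regime $\kappa^{C_0}/\sqrt d\le\sigma\le\kappa^{-2}$, where $C_0$ is an absolute constant, with $d^{-1/4}\le\varepsilon\le1$ and inverse-polynomial $\delta\le d^{-2}$. Up to logarithmic factors, the optimal sample size is (i) $\kappa^{1/2}\sigma d/\varepsilon$ for noisy sums on disjoint batches, (ii) $\kappa^{1/4}\sigma d/\varepsilon$ for noisy sums with unrestricted sample reuse, and (iii) $\sigma d/\varepsilon$ for general $(\varepsilon,\delta)$-private algorithms. In (i) and (ii), privacy is accounted for by composition. The lower bounds allow arbitrary nonlinear queries and place no limit on rounds, memory or computation. All three rates are attained in polynomial time.

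## 1 Introduction

In Stochastic PCA we receive independent matrices $A_1,\dots,A_n$ with a common expectation $\Sigma$ and estimate the leading eigenvectors of $\Sigma$. In the private version, each $A_i$ belongs to one individual. Liu et al. [2022], for one eigenvector, and Düngler and Sanyal [2025], for several, gave private algorithms whose sample size is nearly linear in $d$ and whose privacy noise shrinks with the noise level $\sigma$ of the data.

Both algorithms repeat one step. They multiply a fresh batch of samples by the current iterate, clip the products, sum them and add Gaussian noise. We call such a release a *noisy sum*. The same primitive underlies SuLQ [Blum et al., 2005], covariance perturbation [Dwork et al., 2014] and the private power method [Hardt and Price, 2014].

Recent progress concerns the inverse eigengap $\kappa$. The guarantee of Düngler and Sanyal [2025] requires $n\ge e^{\kappa^2}$. Düngler and Sanyal [2026] remove this requirement. Their general bound has a privacy cost of order $\kappa^{3/2}\sigma d/\varepsilon$ samples, and a refinement matches the lower bound of Cai et al. [2024] when all trailing eigenvalues are equal. Gu et al. [2026] obtain a privacy cost of $\kappa d/\varepsilon$ for Gaussian vectors by reusing every sample in every round. Düngler and Sanyal [2025] had also pointed to reuse as a possible improvement to their deflation method.

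These results suggest that well-designed noisy sums lose nothing against general private algorithms. We show that they can lose a polynomial factor. The loss appears on spectra that a worst-case bound in terms of $\kappa$ does not distinguish.

**Example 1.1.** *Let $A_i=\Sigma+\sigma N_i$, where the $N_i$ have independent standard Gaussian entries. Suppose that $\Sigma$ has rank at most $d/\kappa^2$, with $\lambda_1=1+1/\kappa$ and $\lambda_2\le1$. The gap is small, yet $\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}\le2d$. To first order, the top eigenvector is therefore as stable under isotropic noise as if the gap were constant. One would expect the cost of privacy not to depend on $\kappa$.*

**Our Contribution.** *For spectra of this kind, in the low-noise regime of Corollary 2.3, we prove that this expectation is right for general private algorithms and wrong for every algorithm built by composing noisy sums. Up to logarithms, noisy sums lose a factor $\kappa^{1/2}$ on disjoint batches and $\kappa^{1/4}$ with sample reuse, and both factors are tight.*

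The main result is the lower bound, Theorem 2.1. Theorem 2.2 matches it with a momentum method, and avoids it with an algorithm that releases one Gaussian vector shaped by a resolvent of the data.

Separations between sum-based or distributed models and general differential privacy are known for tasks such as parity learning and selection [Kasiviswanathan et al., 2008, Cheu and Ullman, 2021]. For eigenvectors, the closest lower bounds count exact matrix-vector products [Simchowitz et al., 2018, Braverman et al., 2020, Bakshi and Narayanan, 2023]. They do not apply here, because a noisy-sum algorithm may run for arbitrarily many rounds and may query the whole matrix in each. Our argument must show that the privacy budget alone limits how much sequential work the algorithm can do.

## 2 Problem formulation and Main Theorem

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products, and $\operatorname{sym}A=(A+A^\top)/2$. The projection onto a subspace $W$ is $P_W$. The letters $c,C$ denote positive absolute constants. Throughout, $4\le\kappa\le\sqrt d$, $n\le e^d$, $\varepsilon\le1$ and $\delta\le1/2$. Algorithms know $\sigma$ and $\kappa$.

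**Assumption A** ($(\Sigma,\kappa,\sigma)$-model). The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are independent and satisfy:

- **A.1** $\mathbb EA_i=\Sigma\succeq0$. The eigenvalues of $\Sigma$ obey $1+1/\kappa\le\lambda_1\le2$ and $\lambda_2\le1$, and $\lambda_j\le1/2$ for $j>d/\kappa^2$. Its top eigenvector is $v_1$.
- **A.2** $\mathbb E\exp(t\,x^\top(A_i-\Sigma)y)\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$ and all unit vectors $x,y$.

Condition A.2 is the sub-Gaussian case of the tail assumption of Düngler and Sanyal [2025], with $\sigma$ in the role of $\lambda_1\gamma$. A *Gaussian instance* has $A_i=\Sigma+\sigma N_i$ as in Example 1.1, with any $\Sigma$ satisfying A.1.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if its output laws $P,P'$ on any two inputs that differ in one matrix satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for every event $O$.

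**Definition 2** (Noisy-sum algorithm). The algorithm runs for any finite number $T$ of rounds. In round $t$ it uses the earlier answers to choose measurable maps $\phi_{t,1},\dots,\phi_{t,n}$ from $\mathbb R^{d\times d}$ to a Euclidean space of any finite dimension. It receives
$$\sum_{i=1}^n\phi_{t,i}(A_i)+\mathcal N(0,I).$$
Its output is a possibly randomized function of the answers. It has *budget* $\mu$ if $\sum_t\|\phi_{t,i}(A)\|^2\le\mu^2$ for every $i$, every matrix $A$ and every sequence of answers. It uses *disjoint batches* if there is a fixed partition $I_1,\dots,I_T$ of $[n]$ with $\phi_{t,i}=0$ for $i\notin I_t$.

By adaptive composition [Feldman and Zrnic, 2021], budget $\mu=\varepsilon/(4\sqrt{\log(1/\delta)})$ gives $(\varepsilon,\delta)$-DP. The definition permits adaptive clipping centers and radii, preconditioning, and filtering of individual samples.

**Theorem 2.1** (Main Theorem). *There are absolute constants $c,C_0,\kappa_0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\kappa^{C_0}/\sqrt d\le\sigma\le1$ and $d^{-1/2}\le\mu\le1$. Suppose that on every Gaussian instance, a noisy-sum algorithm with budget $\mu$ outputs a unit vector $u$ with $|\langle u,v_1\rangle|\ge1/2$ with probability at least $1/2$. Then*
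$$n\ge c\,\frac{\sigma d}{\mu}\cdot\frac{\kappa^{1/4}}{\sqrt{\log\kappa}}.\tag{1}$$
*If the algorithm uses disjoint batches, then*
$$n\ge c\,\frac{\sigma d}{\mu}\cdot\frac{\kappa^{1/2}}{\log\kappa}.\tag{2}$$

**Theorem 2.2** (Upper bounds). *Let $\sigma\ge d^{-1/2}$ and $0<\alpha\le1/2$. Under Assumption A, each algorithm below returns $u$ with $\sin(u,v_1)\le\alpha$ with probability at least $0.99$. Here $\gtrsim$ hides powers of $\log(d/\alpha)$.*

*(a) Algorithm 1 with disjoint batches, which has budget $\mu$, if*
$$n\gtrsim\sqrt\kappa\Big(\frac{\sigma^2d}{\alpha^2}+\frac{\sigma d}{\alpha\mu}\Big).$$

*(b) Algorithm 1 with reuse, which has budget $\mu$, if*
$$n\gtrsim\frac{\kappa^2\sigma^2d}{\alpha^2}+\frac{\kappa^{1/4}\sigma d}{\alpha\mu}.$$

*(c) Algorithm 2, which is $(\varepsilon,\delta)$-DP on all inputs of this size, if*
$$n\ge C\Big(\frac{\kappa^2\sigma^2d}{\alpha^2}+\frac{\sigma d\log(1/\delta)}{\alpha\varepsilon}\Big).$$

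The term $\kappa^2\sigma^2d$ is the usual non-private term. It is at most $\sigma d$ when $\sigma\le\kappa^{-2}$. Combining the two theorems with a standard lower bound for all private algorithms (Lemma E.2) gives the following.

**Corollary 2.3** (Optimal rates, low noise). *Let $\kappa\ge\kappa_0$, $\kappa^{C_0}/\sqrt d\le\sigma\le\kappa^{-2}$, $d^{-1/4}\le\varepsilon\le1$, and $\delta=d^{-b}$ for a fixed $b\ge2$. Give noisy-sum algorithms the budget $\varepsilon/(4\sqrt{\log(1/\delta)})$. Up to powers of $\log d$, the least $n$ that guarantees $\sin(u,v_1)\le1/2$ with probability $0.99$ under Assumption A is:*

| Algorithms | Sample size |
|---|---|
| Noisy sums on disjoint batches | $\kappa^{1/2}\sigma d/\varepsilon$ |
| Noisy sums with reuse | $\kappa^{1/4}\sigma d/\varepsilon$ |
| All $(\varepsilon,\delta)$-DP algorithms | $\sigma d/\varepsilon$ |

For example, take $\varepsilon=1$, $\sigma=d^{-1/4}$ and $\kappa$ a small power of $d$. The three rates then differ by powers of $d$.

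*Remark (scope).* The lower bound concerns the angle to $v_1$, rather than captured variance. Its hard instances have full-rank noise, and we do not prove it for rank-one samples. It is stated in terms of the composition budget, so it does not rule out gains from privacy amplification. The algorithms of Liu et al. and of Düngler and Sanyal use histogram subroutines to choose a clipping range and center, and these subroutines fall outside Definition 2. Theorem 2.1 covers the versions in which those quantities are set from $\sigma$ or computed by noisy sums.

## 3 Algorithms and Proof Sketch

Put $M=C\sigma\sqrt d$ and $\operatorname{clip}_R(x)=x\min\{1,R/\|x\|\}$.

**Algorithm 1** MomentumPCA

1. Set $T=\lceil C\sqrt\kappa\log(d/\alpha)\rceil$ and $x_{-1}=0$. Draw $x_0\sim\mathcal N(0,I_d)$.
2. With disjoint batches, take batches $I_t$ of size $B=\lfloor n/T\rfloor$ and set $\mu_0=\mu$. With reuse, set $I_t=[n]$, $B=n$ and $\mu_0=\mu/\sqrt T$.
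3. For $t=0,\dots,T-1$, set $p_t=2x_t-x_{t-1}$ and
$$x_{t+1}=\frac{M\|p_t\|}{(1+\frac1{2\kappa})B\mu_0}\bigg(\sum_{i\in I_{t+1}}\mu_0\operatorname{clip}_1\Big(\frac{(\operatorname{sym}A_i)p_t}{M\|p_t\|}\Big)+\mathcal N(0,I_d)\bigg).$$
4. Return $x_T/\|x_T\|$.

**Algorithm 2** ResolventPCA

1. Set $\hat\Sigma=\frac1n\sum_i\operatorname{clip}_M(\operatorname{sym}A_i)$, clipping in operator norm. Set $\Lambda=C\sqrt d/\alpha$.
2. Find the unique $z>\lambda_1(\hat\Sigma)$ with $\|(zI-\hat\Sigma)^{-1}\|_F=\Lambda$.
3. Draw $\zeta\sim\mathcal N(0,I_d)$ and return $(zI-\hat\Sigma)^{-1}\zeta$, normalized.

Algorithm 1 is an accelerated noisy power method, in the line of Xu et al. [2018] and Aguié et al. [2026]. It uses Nesterov's form of momentum, which damps noise in the small eigendirections at a constant rate. Algorithm 2 combines the privacy of Gaussian sampling [Blocki et al., 2012, Alabi et al., 2023] with a barrier normalization like that of Batson et al. [2009].

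**The lower bound.** The hard matrix consists of many parallel paths of length $L\approx\sqrt\kappa$, embedded along random directions. One path is marked at its first vertex, and $v_1$ is spread along that path. Paths are classical hard instances [Nesterov, 2004], and repeated eigenvalues play a similar role in Bakshi and Narayanan [2023]. We show that the algorithm must discover the marked path a few vertices at a time.

First, we represent the score of the transcript by a matrix martingale. Its total variance, which we call the *clock*, is $O((n\mu/\sigma d)^2)$. This is a Fisher information bound of the kind used by Barnes et al. [2020].

Second, we show that partial knowledge of a few random samples determines the clock, and also a small subspace $W$ outside which the score is negligible. This step resembles the conditioning argument of Raghavendra and Tan [2012]. The subspace $W$ stands in for the list of directions queried so far, which a nonlinear algorithm does not provide.

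Third, we divide the run into phases, each ending once the clock has advanced by a constant. At the start of a phase, we mix the marked path slightly with the others so that its tail is exactly orthogonal to $W$. Two integrations by parts show that the algorithm advances only $O(\log L)$ vertices during the phase.

Hence $\Omega(L/\log L)$ phases are needed, and the bound on the clock gives (1). With disjoint batches, each phase consumes $\Omega(\sigma d/\mu)$ fresh samples, which gives (2). The full proof is in Appendices B to D.

# Appendix

## A Mathematical Preliminaries

**Lemma A.1** (Doob; Burkholder [1973, 1991]; Junge and Xu [2003]). *Let $X_t=\sum_{j\le t}d_j$, $t\le T$, be a martingale. The constants below do not depend on the dimension.*

*(a) In a Euclidean space and for $p\ge1$, the quantities $\mathbb E\max_t\|X_t\|^{2p}$, $\mathbb E\|X_T\|^{2p}$ and $\mathbb E(\sum_j\|d_j\|^2)^p$ agree up to factors depending only on $p$. Up to such a factor, each bounds $\mathbb E(\sum_j\mathbb E_{j-1}\|d_j\|^2)^p$. Also $\mathbb E\max_t\|X_t\|^2\le4\mathbb E\|X_T\|^2$.*

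*(b) For symmetric matrices,*
$$\mathbb E\max_t\|X_t\|^4\le C\,\mathbb E\operatorname{tr}\Big[\Big(\sum_j\mathbb E_{j-1}d_j^2\Big)^2\Big]+C\sum_j\mathbb E\operatorname{tr}d_j^4.$$

**Lemma A.2.** *If $\pi$ has density proportional to $e^h$ with respect to a standard Gaussian measure $\gamma$, and $h$ is bounded, then $\|\mathbb E_\pi\xi\|^2\le2(\mathbb E_\pi h-\mathbb E_\gamma h)$.*

*Proof.* The Donsker–Varadhan inequality for linear functions gives $\|\mathbb E_\pi\xi\|^2\le2\,\mathrm{KL}(\pi\|\gamma)$. The divergence equals $\mathbb E_\pi h-\log\mathbb E_\gamma e^h$. Apply Jensen's inequality. □

**Lemma A.3.** *Under Assumption A, with probability at least $0.999$,*
$$\max_i\|A_i-\Sigma\|\le C\sigma\sqrt d\qquad\text{and}\qquad\Big\|\frac1n\sum_iA_i-\Sigma\Big\|\le C\sigma\sqrt{d/n}.$$

*Proof.* Apply A.2 to all pairs from a $1/4$-net of the sphere of size at most $9^d$. Take a union bound, using $n\le e^d$. □

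## B The Hard Instance and the Score

Appendices B to D work under the hypotheses of Theorem 2.1, and $o(1)$ refers to $\kappa\to\infty$.

### B.1 The prior

Let $L=\lfloor\sqrt\kappa/2\rfloor$ and $r=\lfloor d/L^6\rfloor$. Draw $U_1,\dots,U_L\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/d)$ entries, and put $U=[U_1\cdots U_L]$. Fix a unit vector $\theta\in\mathbb R^r$. Let $J$ be the $L\times L$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $1/4$. Define
$$\Sigma=\frac1{\lambda_\circ}\Big(\sum_{\ell,\ell'}J_{\ell\ell'}U_\ell U_{\ell'}^\top+\frac14U_1\theta\theta^\top U_1^\top\Big),\qquad\lambda_\circ=\cos^2\frac\pi{2L+2}+\frac1{2L^2}\in[\tfrac12,1].$$

**Lemma B.1.** *With probability $1-o(1)$, the matrix $\Sigma$ satisfies A.1, $\|U\|\le1+o(1)$, and, for a suitable sign of $v_1$,*
$$\Big\|v_1-\sum_\ell x_\ell U_\ell\theta\Big\|=o(1),$$
*where the $x_\ell$ are deterministic and $|x_\ell|\le\sqrt{2/L}$.*

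*Proof.* We have $\Sigma=\lambda_\circ^{-1}U\mathbf JU^\top$. Here $\mathbf J$ is the orthogonal sum of $r-1$ copies of $J$ and one copy, along $\theta$, of $J'=J+\frac14e_1e_1^\top$.

The eigenvalues of $J$ are $\cos^2\frac{j\pi}{2L+2}$ and those of $J'$ are $\cos^2\frac{(2j-1)\pi}{4L+2}$, for $j\in[L]$. The top eigenvector $x$ of $J'$ is proportional to $(\cos\frac{(\ell-1/2)\pi}{2L+1})_\ell$, whose squared norm is $(2L+1)/4$. For large $L$, the top eigenvalue of $\mathbf J$ is at least $\lambda_\circ+1/(2L^2)$, and all others lie in $[0,\lambda_\circ-1/(2L^2)]$.

The standard bound on Gaussian singular values gives $\|U^\top U-I\|\le C\sqrt{rL/d}=o(L^{-2})$ with probability $1-o(1)$. Replacing $U$ by the isometry $U(U^\top U)^{-1/2}$ then changes $\Sigma$ by $o(L^{-2})$. The claims follow from the Weyl and Davis–Kahan inequalities, and from $\operatorname{rank}\Sigma\le d/L^5\le d/\kappa^2$. □

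### B.2 Conventions

We bound the success probability under this prior, so we may fix the algorithm's own random choices. We may also append samples that it ignores. It therefore suffices to consider
$$1\le\Theta:=\Big(\frac{n\mu}{\sigma d}\Big)^2\le L^2.$$

Let $\omega=L^{-a}$, where the absolute constant $a$ is chosen in Appendix D, and let $C_0=5a/2$. The hypotheses give
$$\sigma\sqrt d\ge\omega^{-5},\qquad d,n\ge\omega^{-10},\qquad n\mu^2\ge1,\qquad n\le d^2.$$

We use three terms. Their constants never depend on $a$, on the algorithm, or on an index such as a round or phase.

- A number is *negligible* if it is at most $CL^C\omega^c$. We write $\mathrm{negl}$ for such a number.
- A random variable $X$ is *tame* if $\|X\|_{L^p}\le C_pL^C$ for every $p\ge1$.
- It is *small* if it is tame and $\mathbb E|X|$ is negligible.

The product of a small $X$ and a tame $Y$ is small, because $(\mathbb E|XY|)^2\le\mathbb E|X|\cdot\mathbb E[|X|Y^2]$. This rule is nested only a bounded number of times below. The norm $\|U\|$ is tame.

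### B.3 The score martingale

We split both sources of noise. With $s=\sigma/\sqrt2$, write
$$A_i=Z_i+s\Xi_i,\qquad Z_i=\Sigma+s\Xi_i',$$
where the $\Xi_i,\Xi_i'$ are independent standard Gaussian matrices.

Let $I_t$ be the $t$-th batch in the disjoint case, and $I_t=[n]$ otherwise. Put $B_t=|I_t|$. In round $t$, each $i\in I_t$ publishes
$$\phi_{t,i}(A_i)+\zeta_{t,i}/\sqrt{B_t},$$
with independent standard Gaussian $\zeta_{t,i}$. The algorithm receives the sum of these messages, which has the law required by Definition 2. Let $\Pi_t$ consist of all messages up to round $t$. Rounds after $T$ are empty.

Let $S=(i_1,\dots,i_q)$ be $q=\lceil\omega^{-4}\rceil$ independent uniform indices in $[n]$. They do not affect the run. Put
$$\mathcal F_t=\sigma(U,S,Z_1,\dots,Z_n,\Pi_t).$$

The density of $\Pi_t$ given the data factors as $\prod_i\ell_{t,i}(A_i)$, where $\ell_{t,i}$ is the product of the Gaussian densities of the messages of $i$. Hence the $\Xi_i$ are independent given $\mathcal F_t$, and the conditional law of $\Xi_i$ depends only on $(\Pi_t,Z_i)$. Define
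$$g_{t,i}=\frac{\operatorname{sym}\mathbb E[\Xi_i\mid\mathcal F_t]}{sd},\qquad D_{t,i}=g_{t,i}-g_{t-1,i},\qquad F_{t,i}=\mathbb E[D_{t,i}^2\mid\mathcal F_{t-1}].$$
The key property is that **$F_{t,i}$ is a function of $(\Pi_{t-1},Z_i)$ alone**.

Given $\mathcal F_{t-1}$, the messages of round $t$ are independent across $i$, and $D_{t,i}$ is a centered function of the $i$-th message. So $G_t=\sum_ig_{t,i}$ is a martingale, and its increment has conditional second moment $F_t=\sum_iF_{t,i}$. Write
$$F_{\le t}=\sum_{t'\le t}F_{t'},\qquad f_t=\operatorname{tr}F_{\le t},\qquad\chi_i=\sum_t\operatorname{tr}F_{t,i}.$$
We call $f_t$ the *clock*.

**Lemma B.2.** *For $p\ge1$, both $\chi_i$ and $\sum_t\|D_{t,i}\|_F^2$ have $L^p$ norm at most $C_p\Theta/n$. Consequently $\mathbb Ef_T\le C\Theta$, and $f_T$ and $\max_t\|G_t\|_F$ are tame. With disjoint batches, $\operatorname{tr}F_t\le8(B_t\mu/\sigma d)^2$ almost surely.*

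*Proof.* Let $h(\xi)=\log\ell_{T,i}(Z_i+s\xi)$. Take a standard Gaussian matrix $\tilde\Xi$ independent of everything else, and put $\Delta_t=\phi_{t,i}(A_i)-\phi_{t,i}(Z_i+s\tilde\Xi)$. Then
$$h(\Xi_i)-h(\tilde\Xi)=\sum_{t:\,i\in I_t}\Big(\frac{B_t}2\|\Delta_t\|^2+\sqrt{B_t}\,\langle\zeta_{t,i},\Delta_t\rangle\Big).\tag{3}$$
The budget gives $\sum_tB_t\|\Delta_t\|^2\le4n\mu^2$. Since $\zeta_{t,i}$ is drawn after $\Delta_t$ is determined, the second terms are Gaussian martingale increments whose conditional variances sum to at most $4n\mu^2$. As $n\mu^2\ge1$, expression (3) has $L^p$ norm at most $C_pn\mu^2$.

By Lemma A.2, $\|\mathbb E[\Xi_i\mid\mathcal F_T]\|_F^2$ is at most twice the conditional expectation of (3) given $\mathcal F_T$. So $\|g_{T,i}\|_F^2$ has $L^p$ norm at most $C_p\Theta/n$. Lemma A.1(a) gives the first claim. Applied to $G$, with messages revealed one at a time, it also shows that $\max_t\|G_t\|_F$ is tame.

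With disjoint batches, $D_{t,i}=0$ unless $i\in I_t$. For $i\in I_t$ we have $D_{t,i}=g_{T,i}$, and (3) has conditional mean at most $2B_t\mu^2$ given $\mathcal F_{t-1}$. Hence $\operatorname{tr}F_{t,i}\le4B_t\mu^2/(sd)^2$. Sum over $i\in I_t$. □

A *view at time $t$* is a tuple $V=(\Pi_t,S,(Z_j)_{j\in S'})$, where $S'$ is the set of indices in $S$, possibly together with one more fixed index. The view without an extra index is called *public*.

**Lemma B.3.** *There is a small random variable $\varrho$ with the following property. For every view $V$ at any time $t$, the law of $U$ given $V$ has density proportional to $\mathcal L(\Sigma)$ with respect to the prior. The function $\mathcal L$ is positive, smooth and bounded, with bounded gradient. The derivative of $\log\mathcal L$ in a symmetric direction $\dot\Sigma$ is*
$$d\,\langle\mathbb E[\Gamma\mid U,V],\dot\Sigma\rangle,$$
*for a symmetric random matrix $\Gamma$ with $\|\Gamma-G_t\|\le\varrho$.*

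*Proof.* Let $\bar\ell_j(z)=\mathbb E\,\ell_{t,j}(z+s\Xi)$. Gaussian integration by parts gives $\nabla\log\bar\ell_j(Z_j)=\mathbb E[\Xi_j\mid\mathcal F_t]/s$. Up to a factor that does not involve $\Sigma$, the likelihood of $V$ is
$$\mathcal L(\Sigma)=\prod_{j\in S'}e^{-\|Z_j-\Sigma\|_F^2/2s^2}\prod_{j\notin S'}\mathbb E\,\bar\ell_j(\Sigma+s\Xi').$$
This has the stated regularity. The logarithmic gradient of a factor with $j\in S'$ is $\Xi_j'/s$. For $j\notin S'$ it is $\mathbb E[\nabla\log\bar\ell_j(Z_j)\mid U,V]$. So we may take
$$\Gamma=G_t+\sum_{j\in S'}\Big(\frac{\operatorname{sym}\Xi_j'}{sd}-g_{t,j}\Big),$$
$$\varrho=\frac{q+1}{sd}\Big(\max_j\|\Xi_j'\|+\max_t\mathbb E\big[\max_j\|\Xi_j\|\,\big|\,\mathcal F_t\big]\Big).$$
Gaussian norm bounds, $n\le d^2$ and Doob's inequality give $\|\varrho\|_{L^p}\le C_pq/(\sigma\sqrt d)\le C_p\omega$. □

### B.4 A public clock and a public subspace

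Define
$$\hat F_{\le t}=\frac nq\sum_{j=1}^q\sum_{t'\le t}F_{t',i_j},\qquad\hat f_t=\operatorname{tr}\hat F_{\le t}.$$
Both are determined by the public view at time $t-1$.

**Lemma B.4.** *Let $\mathcal G$ be the event that $\hat f_T<1/\omega$ and that, for all $t$, both $\|\hat F_{\le t}-F_{\le t}\|\le2\omega$ and $|\hat f_t-f_t|\le2\omega$. Then $\Pr(\mathcal G^c)$ is negligible.*

*Proof.* Condition on everything except $S$. For a fixed $t$, the two estimates are unbiased. Their mean squared errors, in Frobenius norm for the matrix, are at most $X/q$, where $X=n\sum_i\chi_i^2$ is tame.

For each integer $j\ge0$, mark the first and last $t\le T$ with $f_t\in[j\omega,(j+1)\omega)$, if there are any. At most $2(f_T/\omega+1)$ times are marked. By Chebyshev's inequality, some error at a marked time exceeds $\omega$ with probability at most
$$\mathbb E\big[4(f_T/\omega+1)X/(q\omega^2)\big]=\mathrm{negl}.$$
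Every $t\le T$ lies between two marked times whose clock values differ by at most $\omega$. Both matrix processes increase in the semidefinite order. So errors of at most $\omega$ at marked times give errors of at most $2\omega$ at all times. Finally, $\hat f_T$ is tame, and Markov's inequality bounds $\Pr(\hat f_T\ge1/\omega)$. □

Set $m=\lceil\omega^{-2}\rceil$ and $W_0=\{0\}$. Obtain $W_t$ from $W_{t-1}$ as follows. While the dimension is below $m$ and some unit vector $x$ orthogonal to the current subspace has $x^\top\hat F_{\le t}x>\omega$, add such an $x$, chosen measurably. Put $Q_t=I-P_{W_t}$.

The subspace $W_t$ is determined by the public view at time $t-1$. On $\mathcal G$, at most $\hat f_T/\omega<m$ vectors are ever added, so the dimension cap is not reached. Therefore
$$\|Q_tF_{\le t}Q_t\|\le3\omega\quad\text{for all }t,\text{ on }\mathcal G.\tag{4}$$

**Lemma B.5.** *The variable $\max_t\|Q_tG_tQ_t\|$ is small.*

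*Proof.* Consider the martingale and the variance process
$$Y_t=\sum_{t'\le t}\sum_iQ_{t'}D_{t',i}Q_{t'},\qquad K_t=\sum_{t'\le t}Q_{t'}F_{t'}Q_{t'}.$$
The subspaces $W_t$ increase, so $Q_tG_tQ_t=Q_tY_tQ_t$ and $Q_tK_tQ_t=Q_tF_{\le t}Q_t$. Hence
$$\operatorname{tr}K_T^2\le2\sum_t\operatorname{tr}(Q_tF_tQ_tK_t)\le2f_T\max_t\|Q_tF_{\le t}Q_t\|.$$
The right side is small by (4) and Lemma B.4.

Reveal the messages one at a time. Since $(QDQ)^2\preceq QD^2Q$, the conditional second moments of the increments of $Y$ sum to at most $K_T$. By Lemma B.2, the traces of their fourth powers have expected sum at most
$$\sum_i\mathbb E\Big(\sum_t\|D_{t,i}\|_F^2\Big)^2\le C\Theta^2/n.$$
Lemma A.1(b) now shows that $\mathbb E\max_t\|Y_t\|^4$ is negligible. Tameness follows from Lemma B.2. □

## C Analysis of One Phase

Let $\eta=1/512$ and $w=\lceil\log_2(1/\omega)\rceil+2$. Define layers $\ell_k=1+kw$ and times
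$$\tau_0=0,\qquad\tau_{k+1}=\min\{t>\tau_k:\ \hat f_t-\hat f_{\tau_k}>\eta\ \text{ or }\ t\ge T\}.$$
The event $\{\tau_{k+1}=t\}$ is determined by the public view at time $t-1$. In particular, $\tau_{k+1}-1$ is also a stopping time. Put
$$\mathcal E_k=\sum_{\ell\ge\ell_k}U_\ell^\top W_{\tau_k}\subseteq\mathbb R^r.$$
This subspace has dimension at most $Lm\le r/2$.

Fix $k$ with $\ell_{k+1}\le L$, and abbreviate $W=W_{\tau_k}$, $Q=Q_{\tau_k}$ and $\mathcal E=\mathcal E_k$. The adjusted path is
$$b=P_{\mathcal E^\perp}\theta,\qquad y_\ell=U_\ell b\quad(\ell\ge\ell_k).$$
Two facts will be used repeatedly:

- Given $W$, both $\mathcal E$ and $b$ are functions of $P_WU$.
- For $x\in\mathcal E^\perp$ and $\ell\ge\ell_k$, we have $U_\ell x\perp W$. In particular, $Qy_\ell=y_\ell$.

Since $y_\ell$ is $\mathcal F_{\tau_k}$-measurable, $X_\ell(t)=(G_t-G_{\tau_k})y_\ell$ is a martingale from time $\tau_k$ on. Let
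$$X_\ell^*=\max_{\tau_k\le t<\tau_{k+1}}\|X_\ell(t)\|,\qquad\beta=\|U\|\Big(\varrho+\max_t\|Q_tG_tQ_t\|\Big).$$
The variable $X_\ell^*$ is tame, and $\beta$ is small. For the matrix $\Gamma$ of any view at time $t$,
$$\|Q\Gamma y_\ell\|\le\|X_\ell(t)\|+\beta\qquad\text{on }\{t\ge\tau_k\}.\tag{5}$$

The first lemma says that the algorithm can concentrate on a layer only if it already has a large score at that layer or an adjacent one.

**Lemma C.1.** *Let $V$ be a view at time $t$. Let $H\succeq0$ be a function of $V$ that has tame trace and vanishes unless $t\ge\tau_k$. For $\ell>\ell_k$,*
$$\mathbb E[y_\ell^\top Hy_\ell]\le\frac2d\,\mathbb E\operatorname{tr}H+16\sum_{\ell'}J_{\ell\ell'}\,\mathbb E\big[\operatorname{tr}H\cdot\|Q\Gamma y_{\ell'}\|^2\big].$$

*Proof.* Condition on $V$, on $P_WU$, and on all layers other than $\ell$. This fixes $H$ and $b$. The remaining variable $QU_\ell$ has density proportional to $e^{-d\|QU_\ell\|_F^2/2}\mathcal L(\Sigma)$.

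Integrate by parts along the linear vector field
$$\Delta=QHQU_\ell bb^\top=QHy_\ell b^\top.$$
Its divergence is $\|b\|^2\operatorname{tr}(QHQ)\le\operatorname{tr}H$, and $\langle QU_\ell,\Delta\rangle=y_\ell^\top Hy_\ell$. Since $\ell\ge2$, the marking term of $\Sigma$ does not move, and
$$\dot\Sigma=\lambda_\circ^{-1}\sum_{\ell'}J_{\ell\ell'}(\Delta U_{\ell'}^\top+U_{\ell'}\Delta^\top).$$
Lemma B.3 therefore gives
$$\mathbb E[y_\ell^\top Hy_\ell]\le\frac1d\,\mathbb E\operatorname{tr}H+\frac2{\lambda_\circ}\sum_{\ell'}J_{\ell\ell'}\,\mathbb E[y_\ell^\top HQ\Gamma y_{\ell'}].$$
Now use $2/\lambda_\circ\le4$, $\sum_{\ell'}J_{\ell\ell'}\le1$ and $4|y^\top Hz|\le\frac12y^\top Hy+8\operatorname{tr}H\,\|z\|^2$, and rearrange. □

**Lemma C.2.** *For $\ell\ge\ell_{k+1}-1$, the variable $\|X_\ell(\tau_{k+1})\|$ is small.*

*Proof.* Let $\tau$ be $\tau_{k+1}-1$ or $\tau_{k+1}$. Orthogonality of martingale increments gives
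$$\mathbb E\|X_\ell(\tau)\|^2=\sum_{t,i}\mathbb E[y_\ell^\top H_{t,i}y_\ell],\qquad H_{t,i}=\mathbf 1\{\tau_k<t\le\tau\}F_{t,i}.$$
The matrix $H_{t,i}$ is a function of the view at time $t-1$ with extra index $i$. Apply Lemma C.1 and (5) to each term. For $\ell>\ell_k$, summing gives
$$\mathbb E\|X_\ell(\tau)\|^2\le32\sum_{\ell'}J_{\ell\ell'}\,\mathbb E\big[(f_\tau-f_{\tau_k})(X_{\ell'}^*)^2\big]+\mathrm{negl}.\tag{6}$$
The negligible term is $2\mathbb Ef_T/d+32\,\mathbb E[f_T\beta^2]$.

First take $\tau=\tau_{k+1}-1$. On $\mathcal G$ we have $f_\tau-f_{\tau_k}\le\eta+4\omega\le2\eta$. The contribution of $\mathcal G^c$ is negligible by tameness. Put $e_j=\max_{\ell\ge\ell_k+j}\mathbb E(X_\ell^*)^2$. Since $J$ is tridiagonal, Doob's inequality and (6) give, for $j\ge1$,
$$e_j\le4\cdot32\cdot2\eta\,e_{j-1}+\mathrm{negl}=\tfrac12e_{j-1}+\mathrm{negl},$$
with the same negligible term for every $j$. As $e_0\le CL^C$ and $2^{-(w-2)}\le\omega$, the number $e_{w-2}$ is negligible.

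Now take $\tau=\tau_{k+1}$ and $\ell\ge\ell_k+w-1$. Every $X_{\ell'}^*$ that occurs in (6) is small, and $f_\tau-f_{\tau_k}\le f_T$ is tame. So the right side of (6) is negligible. □

The next lemma uses the symmetry among the parallel paths. It shows that only a slight further adjustment is needed at the end of the phase.

**Lemma C.3.** *Let $W'\subseteq\mathbb R^d$ have dimension at most $m$ and be determined by the public view at time $\tau_{k+1}$. Put $\mathcal E'=\sum_{\ell\ge\ell_{k+1}}U_\ell^\top W'$. Then*
$$\mathbb E\|P_{\mathcal E'}\theta\|\le\mathbb E\|P_{\mathcal E_k}\theta\|+\mathrm{negl}.$$

*Proof.* Since $\theta=P_{\mathcal E}\theta+b$, it suffices to show that $\mathbb E\|P_{\mathcal E'}b\|^2$ is negligible. Write $j=\ell_{k+1}$ and $H=P_{\mathcal E^\perp}P_{\mathcal E'}P_{\mathcal E^\perp}$. Then $b^\top Hb=\|P_{\mathcal E'}b\|^2$ and $\operatorname{tr}H\le Lm$.

On each event $\{\tau_{k+1}=t\}$, condition on the public view at time $t$ and on $P_WU$. This fixes $W'$, $\mathcal E$ and $b$. Let $z_1,\dots,z_{r'}$ be an orthonormal basis of $\mathcal E^\perp$, so that $r'\ge r/2$. Set $\Omega_h=z_hb^\top-bz_h^\top$.

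Consider the flow $U_\ell\mapsto U_\ell e^{x\Omega_h}$, $x\in\mathbb R$, applied to all layers $\ell\ge j$ at once. It leaves $P_WU$ unchanged, because the rows of $P_WU_\ell$ lie in $\mathcal E$. It also preserves the conditional Gaussian prior. Write $\partial_h$ for the derivative at $x=0$. The flow rotates $\mathcal E'$, and it changes only the terms of $\Sigma$ that join layers $j-1$ and $j$. Thus
$$\partial_hH=H\Omega_h-\Omega_hH,\qquad\partial_h\Sigma=\frac1{2\lambda_\circ}\operatorname{sym}(U_j\Omega_hU_{j-1}^\top).$$

Let $\varphi_h=z_h^\top Hb$. Invariance of the prior gives
$$\mathbb E\sum_h\big(\partial_h\varphi_h+\varphi_h\,\partial_h\log\mathcal L\big)=0.$$
Direct calculation gives
$$\sum_hz_h^\top H\Omega_hb=\|b\|^2\operatorname{tr}H-b^\top Hb,\qquad\sum_hz_h^\top\Omega_hHb=(r'-1)\,b^\top Hb,$$
and $\sum_h\varphi_h\Omega_h=Hbb^\top-bb^\top H$. With Lemma B.3, the identity becomes
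$$\mathbb E[r'\,b^\top Hb]=\mathbb E[\|b\|^2\operatorname{tr}H]+\frac d{2\lambda_\circ}\,\mathbb E\big[(U_jHb)^\top\Gamma y_{j-1}-(U_{j-1}Hb)^\top\Gamma y_j\big].$$

Since $Hb\in\mathcal E^\perp$, the vectors $U_jHb$ and $U_{j-1}Hb$ are orthogonal to $W$. Their norms are at most $\|U\|$. By (5),
$$\mathbb E[b^\top Hb]\le\frac{2Lm}r+\frac{2d}r\,\mathbb E\Big[\|U\|\big(\|X_{j-1}(\tau_{k+1})\|+\|X_j(\tau_{k+1})\|+2\beta\big)\Big].$$
We have $d/r\le2L^6$ and $Lm/r\le CL^7\omega^8$. Lemma C.2 completes the proof. □

## D Proof of Main Theorem

Let $K=\lfloor L/(200w)\rfloor$, so that $\ell_K\le L/100$.

**Step 1: $K$ phases are not enough.** We have $\mathcal E_0=\{0\}$. Apply Lemma C.3 for $k=0,\dots,K-2$ with $W'=W_{\tau_{k+1}}$, so that $\mathcal E'=\mathcal E_{k+1}$. For $k=K-1$, apply it with $W'=\operatorname{span}(u)$ on $\{\tau_K\ge T\}$ and $W'=\{0\}$ otherwise. The error terms add, so the last subspace $\mathcal E'$ satisfies
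$$\mathbb E\|P_{\mathcal E'}\theta\|\le CL^C\omega^c.$$
These constants do not depend on $a$. Fix $a$ large enough that the right side is at most $L^{-3}$ for large $L$. This fixes $C_0$, and gives $K\ge c'\sqrt\kappa/\log\kappa$ for an absolute $c'>0$.

With probability $1-o(1)$, we have $\|P_{\mathcal E'}\theta\|\le L^{-2}$ and the conclusions of Lemma B.1 hold. Suppose in addition that $\tau_K\ge T$. For $\ell\ge\ell_K$ the vector $U_\ell^\top u$ lies in $\mathcal E'$, so $|u^\top U_\ell\theta|\le2L^{-2}$. Therefore
$$|\langle u,v_1\rangle|\le\|U\|\sqrt{2\ell_K/L}+L\cdot2L^{-2}+o(1)<\tfrac12.$$
So under the prior, the algorithm succeeds with probability at most $\Pr(\tau_K<T)+o(1)$.

**Step 2: counting phases.** On $\mathcal G\cap\{\tau_K<T\}$, each of the first $K$ phases advances the true clock by at least $\eta-4\omega\ge\eta/2$.

For a general noisy-sum algorithm this forces $f_T\ge K\eta/2$. Lemma B.2 and Markov's inequality give
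$$\Pr(\tau_K<T)\le C\Theta/K+o(1).$$
If (1) fails and $c$ is small enough, this is at most $0.1+o(1)$.

With disjoint batches, Lemma B.2 shows that each of these phases satisfies
$$\frac\eta2\le8\sum_{t\in\text{phase}}\Big(\frac{B_t\mu}{\sigma d}\Big)^2\le8\Big(\frac\mu{\sigma d}\sum_{t\in\text{phase}}B_t\Big)^2.$$
Summing the batch sizes over the phases gives $n\ge K\sqrt\eta\,\sigma d/(4\mu)$. If (2) fails and $c$ is small enough, this is impossible. Then $\Pr(\tau_K<T)\le\Pr(\mathcal G^c)=o(1)$.

In either case the success probability under the prior is at most $0.1+o(1)$. By Lemma B.1 and the hypothesis of the theorem, it is at least $1/2-o(1)$. This is a contradiction once $\kappa\ge\kappa_0$. □

## E Analysis of the Algorithms

The first lemma shows that momentum tolerates noise that is much larger than the eigengap, provided the noise is spread over the eigendirections.

**Lemma E.1.** *Let $\Sigma'$ be symmetric with eigenvectors $v_j'$. Suppose its top eigenvalue is at least $1+1/(4\kappa)$, all others lie in $[-0.1,1]$, and at most $R=d/\kappa^2$ of them exceed $0.6$. Let $T,x_{-1},x_0,p_t$ be as in Algorithm 1, and let $x_{t+1}=\Sigma'p_t+e_t$. With probability $0.999$ over $x_0$, the following holds. If*
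$$|\langle e_t,v_j'\rangle|\le\nu\|p_t\|\ \text{ for all }t,j,\qquad\nu=\frac{c\alpha}{\sqrt d\log^2(d/\alpha)},$$
*then $\sin(x_T,v_1')\le\alpha/2$.*

*Proof.* Define polynomials by $\psi_{-1}=0$, $\psi_0=1$ and $\psi_{t+1}(\lambda)=\lambda(2\psi_t(\lambda)-\psi_{t-1}(\lambda))$. Then
$$x_t=\psi_t(\Sigma')x_0+\sum_{j<t}\psi_{t-1-j}(\Sigma')e_j.\tag{7}$$
We have $\psi_t(\lambda)=\sum_{h=0}^tz_+^{t-h}z_-^h$, where $z_\pm=\lambda\pm\sqrt{\lambda^2-\lambda}$. This gives bounds on three parts of the spectrum.

- *Bulk,* $\lambda\in[-0.1,0.6]$. Here $|z_\pm|\le0.78$, so $|\psi_t|\le C\,0.8^t$.
- *Middle,* $\lambda\in(0.6,1]$. Here $|z_\pm|\le1$, so $|\psi_t|\le t+1$.
- *Top.* Here $z_+\ge1+1/(2\sqrt\kappa)$ and $0<z_-<z_+$. The values $a_t=\psi_t(\lambda)$ increase, with $z_+^t\le a_t\le(t+1)z_+^t$ and $a_{t-1-j}a_j\le(j+1)a_t$.

With probability $0.999$, the bulk and middle parts of $x_0$ have norms at most $C\sqrt d$ and $C\sqrt R$, and $1/C\le|\langle x_0,v_1'\rangle|\le C$. Put
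$$\rho_t=\sqrt d\,0.9^t+\sqrt R\,(t+1)+a_t.$$
Then $\|\psi_t(\Sigma')x_0\|\le C_1\rho_t$ for an absolute $C_1$, and $\rho_j\le0.9^{j-t}\rho_t$ for $j\le t$.

We show by induction that $\|x_t\|\le2C_1\rho_t$. The hypothesis for $j<t$ gives $\|p_j\|\le8C_1\rho_j$. Put $\nu'=C\nu(\sqrt d+\sqrt R\,T^2)$. The bulk, middle and top parts of the sum in (7) then have norms at most
$$C\nu\sqrt d\sum_{j<t}0.8^{t-j}\rho_j\le\nu'\rho_t,$$
$$C\nu\sqrt R\,t\sum_{j<t}\rho_j\le C\nu\sqrt R\,t\,(10\sqrt d+t\rho_t)\le\nu'\rho_t,$$
$$C\nu\sum_{j<t}a_{t-1-j}\rho_j\le\nu'a_t.$$
Since $\sqrt R\,T^2\le C\sqrt d\log^2(d/\alpha)$, a small choice of $c$ makes $\nu'/\alpha$ as small a constant as we wish. This closes the induction.

The choice of $T$ makes $(\sqrt d+\sqrt R(T+1))/(\alpha a_T)$ as small a constant as we wish. So the top coordinate of $x_T$ has magnitude at least $a_T/(2C)$, while the rest has norm at most $\alpha a_T/(4C)$. □

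**Proof of Theorem 2.2.** Work on the event of Lemma A.3. Since $\sigma\sqrt d\ge1$, every $\|A_i\|$ is at most $M$, so no clipping occurs. In parts (b) and (c), the first term of the sample size gives $\|\hat\Sigma-\Sigma\|\le\alpha/(20\kappa)$, where $\hat\Sigma=\frac1n\sum_i\operatorname{sym}A_i$. By Davis–Kahan, the top eigenvector $\hat v$ of $\hat\Sigma$ then has $\sin(\hat v,v_1)\le\alpha/10$.

*Parts (a) and (b).* Each sample contributes a vector of norm at most $\mu_0$ to every round that uses it. So the budget is $\mu$ in both versions.

For (a), apply Lemma E.1 with $\Sigma'=\Sigma/(1+\frac1{2\kappa})$. Each batch is independent of $p_t$, and symmetrization preserves A.2 by convexity. A union bound shows that, with probability $0.999$, for all $t,j$,
$$|\langle e_t,v_j'\rangle|\le C\sqrt{\log(dT)}\Big(\frac\sigma{\sqrt B}+\frac M{B\mu_0}\Big)\|p_t\|.$$
This is at most $\nu\|p_t\|$ at the stated sample size.

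For (b), apply Lemma E.1 with $\Sigma'=\hat\Sigma/(1+\frac1{2\kappa})$. Now $e_t$ consists of privacy noise only, and the Gaussian vectors drawn by the algorithm are independent of $\hat\Sigma$. The same bound holds without the term $\sigma/\sqrt B$, and $B\mu_0=n\mu/\sqrt T$. The stated sample size again suffices.

*Part (c), privacy.* Take any two neighboring inputs. Their clipped means differ by at most $2M/n$ in operator norm. By Weyl's inequality and the monotonicity of $z\mapsto\sum_j(z-\hat\lambda_j)^{-2}$, their values of $z$ differ by at most $2M/n$. So $H=zI-\hat\Sigma$ and its counterpart $H'$ satisfy
$$\|H'H^{-1}-I\|_F\le\|H'-H\|\,\|H^{-1}\|_F\le\frac{4M\Lambda}n\le\frac{c\varepsilon}{\log(1/\delta)}.$$
Let $Y=(H'H^{-1})^\top(H'H^{-1})-I$. Then $\|Y\|_F\le3c\varepsilon/\log(1/\delta)$. At the point $H^{-1}\zeta$, the logarithm of the ratio of the two Gaussian densities is
$$\tfrac12(\zeta^\top Y\zeta-\operatorname{tr}Y)+\tfrac12\big(\operatorname{tr}Y-\log\det(I+Y)\big).$$
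The second term is at most $\|Y\|_F^2$. By the Hanson–Wright inequality, the first is at most $C\|Y\|_F\log(1/\delta)$ with probability $1-\delta$. For small $c$ the total is at most $\varepsilon$, which proves $(\varepsilon,\delta)$-DP.

*Part (c), utility.* We have $z-\hat\lambda_j\ge1/(2\kappa)$ for $j\ge2$, and $z-\hat\lambda_j\ge0.4$ for $j>d/\kappa^2$. Hence $\sum_{j\ge2}(z-\hat\lambda_j)^{-2}\le11d$, and so $(z-\hat\lambda_1)^{-1}\ge\Lambda/2$. With probability $0.998$, the component of $H^{-1}\zeta$ along $\hat v$ has magnitude at least $c\Lambda$, and the rest has norm at most $C\sqrt d$. The choice of $\Lambda$ gives $\sin(u,\hat v)\le\alpha/2$. □

The last row of Corollary 2.3 also needs a lower bound. It is a routine case of the score attack of Cai et al. [2023], included for completeness.

**Lemma E.2.** *Let $d$ be large and $\delta\le\varepsilon^2/d$. If an $(\varepsilon,\delta)$-DP algorithm has $|\langle u,v_1\rangle|\ge1/2$ with probability at least $1/2$ on every Gaussian instance, then $n\ge c\sigma d/\varepsilon$.*

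*Proof.* Take $\Sigma=\frac32xx^\top$ with $x\sim\mathcal N(0,I_d/d)$. This satisfies A.1 with probability $1-e^{-cd}$, so $\mathbb E\langle u,x\rangle^2\ge c$. Hold the data and $u$ fixed, and integrate by parts in $x$ along the field $uu^\top x$. This gives
$$d\,\mathbb E\langle u,x\rangle^2=1+\frac3{2\sigma}\sum_i\mathbb EX_i,\qquad X_i=\langle u,x\rangle\,\langle N_i,ux^\top+xu^\top\rangle.$$
Define $X_i'$ by the same formula, with $u$ computed after resampling $A_i$. Then $\mathbb EX_i'=0$, $\|X_i'\|_{L^2}\le C$ and $\|X_i\|_{L^2}\le C\sqrt d$. Integrating the privacy inequality over the positive and negative tails gives
$$\mathbb EX_i\le2\varepsilon\,\mathbb E|X_i'|+2\sqrt\delta\,\big(\|X_i\|_{L^2}+\|X_i'\|_{L^2}\big)\le C\varepsilon.$$
Hence $cd\le1+Cn\varepsilon/\sigma$, which proves the claim. □
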